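# Learning Mixtures of Resampling Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which independent approval models (IAMs) can be mixed in large numbers and still be learned efficiently. We show that every mixture of $K$ resampling models (equivalently, 2-parameter IAMs) over $m$ candidates can be learned up to total variation distance $\varepsilon$ in time polynomial in $K$, $m$, and $1/\varepsilon$. Each component has its own unknown central vote and probabilities, and we assume nothing about these parameters or the weights. The boundary is sharp: if a component may also have a single candidate that is always approved, then the problem becomes at least as hard as learning sparse parities with noise.

## 1 Introduction

In this paper we determine how expressive the components of a mixture model for approval elections can be, if the mixture is to be learnable in polynomial time.

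In an independent approval model, a voter approves the candidates independently, and in a $t$-parameter IAM the approval probabilities take at most $t$ values. Faliszewski et al. [1] arrange these models in a hierarchy. It includes impartial culture, the Hamming noise model, and the resampling model of Szufa et al. [2], which is exactly the case $t=2$. They show that a single IAM is easy to learn for every $t$. However, they also find that real-life elections call for mixtures. They learn these with heuristics, using up to four components. It is natural to ask at which levels of their hierarchy we can provably learn mixtures with *many* components.

Our answer is that the dividing line lies exactly at the resampling model:

1. All mixtures of resampling models can be learned in time $\mathrm{poly}(K,m,1/\varepsilon)$ (Theorem 3.1). The output is a distribution that we can evaluate and sample from. If the resampling probabilities are bounded away from $1$, then it can itself be a mixture of resampling models (Corollary 4.7).
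2. Unless sparse noisy parities are easy to learn, this fails for 3-parameter IAMs, even if the third group consists of one candidate (Theorem 3.2).

There are two main reasons why the resampling model is difficult to handle. First, the smaller group of a component may have any size, and may be approved either more or less often than the larger one. Hence, the traces that different components leave in the data can cancel out. Second, the two probabilities may be arbitrarily close to each other and to $0$, on a different scale in each component. Hence, there is no common noise that we could invert.

**Related Work.** For mixtures of arbitrary IAMs, Feldman et al. [3] gave an $(m/\varepsilon)^{O(K^3)}$-time algorithm, and Chen and Moitra [4] reduced the exponent to $O(K^2)$. To the best of our knowledge, no better bound has been published for resampling components. Both papers also note that mixtures with probabilities in $\{0,\frac12,1\}$ encode decision trees, which include parities. That encoding fixes about $\log K$ candidates per component.

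Mixtures of Hamming models were studied by Kearns et al. [5] and, later, under the name of noisy population recovery. Building on the work of Lovett and Zhang [6], De et al. [7] recover the weights in polynomial time. They require a known, symmetric noise rate, shared by all the components, and their exponent depends on this rate. For unknown shared noise there is a quasi-polynomial algorithm [8].

Our closest technical relatives concern Gaussians. Do and Dao [9] recently gave polynomial-time density estimation for mixtures with a common spherical covariance. They rely on splitting a sample into independent samples from the same component, which we cannot do with a vote. We borrow the idea of repeatedly projecting onto small subspaces from Li and Liu [10] and from Diakonikolas and Kane [11]. Fitting a positive semidefinite form to approximate square roots of the components appears in the work of Chen and Kalavasis [12]. Section 4.2 draws on the Apriori algorithm [13], on the filtering of distant components [6], and on the maximal-link argument known from sunflower bounds [14]. Section 4.4 uses the classic observation that a predictor that dominates a distribution has small cumulative error on it [15].

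## 2 Preliminaries

We write $[m]$ for $\{1,\dots,m\}$. For a vector $p$ and a set $S$ of indices, we let $p^S=\prod_{i\in S}p_i$. Norms without a subscript are Euclidean norms for vectors and operator norms for matrices.

**Votes and Models.** The candidate set is $C=[m]$ and a vote is a vector $x\in\{0,1\}^C$. An IAM is a product distribution over votes. The $(p,\phi)$-resampling model approves the members of its central vote with probability $1-\phi+\phi p$, and the other candidates with probability $\phi p$. Every 2-parameter IAM arises in this way [1].

We are given $K$ and can draw independent votes from $P=\sum_{k\in[K]}\alpha_kP_k$. Here $P_k$ is an IAM whose vector $\mu_k$ of approval probabilities has at most two distinct entries. By $\mathbb E_k$ we mean expectation under $P_k$.

For $B\subseteq C$, the values of $\mu_k$ split $B$ into two sets. The smaller, possibly empty, one is the *minority* of $k$ in $B$, and the other is the *majority* (ties are broken arbitrarily). When a set $B$ and a number $q$ are fixed, $d_k$ denotes the vector $(\mu_{k,i}-q)_{i\in B}$.

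**Square Roots of Distributions.** For $p\in[0;1]$, let $\psi_p=(\sqrt{1-p},\sqrt p)$, viewed as a function on $\{0,1\}$. Then $\sqrt{P_k}=\bigotimes_i\psi_{\mu_{k,i}}$. Let $h(p,q)$ be the sine of the angle between $\psi_p$ and $\psi_q$. This is a metric, and for $p\neq q$ we have
$$h(p,q)=\left|\sqrt{p(1-q)}-\sqrt{q(1-p)}\right|=\frac{|p-q|}{\sqrt{p(1-q)}+\sqrt{q(1-p)}}.$$
Writing $h=h(p,q)$, $\gamma=|p-q|$, and $\sigma=\max(p,q)$, we obtain
$$h^2\le\gamma\le h,\qquad\text{and}\qquad \frac{\gamma^2}{4\sigma}\le h^2\le\frac{3\gamma^2}{\sigma}\ \text{ if }0<\sigma\le0.6.\tag{1}$$
By $h_k$ we mean the value of $h$ at the two probabilities of component $k$.

**Conventions.** Our subroutines use an integer $\Lambda\ge\ln(Km)$ that exceeds a large absolute constant. Within them, *polynomial* means $e^{O(\Lambda)}$. Component $k$ is *significant* if $\alpha_k\ge e^{-\Lambda}$.

We count operations on real numbers, allowing elementary functions and spectral decompositions. Expectations of polynomially bounded quantities are estimated from fresh votes, to inverse-polynomial accuracy. Each guarantee that a subroutine gives for a component may fail with probability $O(e^{-\Lambda})$. Computations that exceed their stated size bounds are aborted, so wrong guesses do not affect the running time.

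**Explicit Spaces.** A function on $\{0,1\}^B$, where $B=\{i_1<\dots<i_n\}$, has *width* $w$ if it is given as a product $M_1(x_{i_1})\cdots M_n(x_{i_n})$ of matrices with dimensions at most $w$ (this is a tensor train [16]). A linear space of functions is *explicit* if it is given by polynomially many spanning functions of polynomial width.

Sums of polynomially many explicit spaces are explicit. So are tensor products of constantly many, over disjoint candidate sets. For $f$ and $f'$ of polynomial width, matrix multiplication gives $\sum_xf(x)f'(x)$ in polynomial time, also with some entries of $x$ fixed. In particular, we can compute orthonormal bases.

## 3 The Resampling Model as a Boundary

Our main result, which we prove in Section 4, is as follows.

**Theorem 3.1.** *There is an algorithm that, given $K$, $\varepsilon\in(0;1)$, and votes from a mixture $P$ of $K$ resampling models over $m$ candidates, runs in time $\mathrm{poly}(K,m,1/\varepsilon)$ and, with probability at least $1-\varepsilon$, outputs a distribution $\widehat P$ within total variation distance $\varepsilon$ of $P$. One can evaluate $\widehat P$, compute its marginals, and sample from it in polynomial time.*

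Let us first show that the components cannot be made even slightly richer. A *resampling model with a favorite* is a resampling model in which the approval probability of at most one candidate is changed to $1$.

For $S\subseteq[m]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. In the *sparse noisy parity* problem we get samples from $2^{-m}(1+\frac12\chi_S)$, where $|S|=r\geq 1$, and we have to find $S$. This covers the usual problem with noise rate $\frac14$, by viewing the label as a coordinate. No $\mathrm{poly}(m,2^r)$-time algorithm is known for it, and for $r\approx\log m$ the known ones take time $m^{\Omega(r)}$ (see, e.g., [17]).

**Theorem 3.2.** *If Theorem 3.1 extends to resampling models with a favorite, then sparse noisy parity can be solved in time $\mathrm{poly}(m,2^r)$.*

*Proof.* For $T\subseteq S$, let $I_T(x)$ indicate that $x$ approves nobody in $T$. The uniform distribution conditioned on $I_T=1$ is a resampling model.

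For nonempty $T$, the uniform distribution conditioned on $I_T=0$ is a mixture of resampling models with a favorite. To see this, draw independent uniform numbers $u_i\in[0;1]$ and approve $i$ if $u_i\le\frac12$. Condition on the index $j\in T$ with the smallest $u_j$, and on the value $u_j\le\frac12$. Then the approvals are independent. Their probabilities are $1$ for $j$, $(\frac12-u_j)/(1-u_j)$ for the rest of $T$, and $\frac12$ elsewhere.

Expanding $\chi_S=\prod_{i\in S}(2(1-x_i)-1)$, we get
$$1+4^{-r}\chi_S=2^{-r}\sum_{T\subseteq S}\Big(1+(-1)^{r-|T|}\,2^{-r}\big(2^{|T|}I_T-1\big)\Big).$$
Each summand is a density with respect to the uniform distribution, and depends only on $I_T$. Thus $2^{-m}(1+4^{-r}\chi_S)$ is a mixture of resampling models with a favorite. All of them are uniform outside $S$, so $2^r$ components suffice by Carathéodory's theorem.

We can sample from this mixture by replacing each noisy parity sample with a uniform one, with probability $1-2\cdot4^{-r}$. We learn it with $\varepsilon=4^{-r}/10$. The bounded function $\min(2^m\widehat P,2)$ then differs from $1+4^{-r}\chi_S$ by at most $4^{-r}/5$ on average. So $S$ is the only nonempty set whose Fourier coefficient exceeds $4^{-r}/5$ in absolute value, and this coefficient is at least $\frac45\cdot4^{-r}$. The Goldreich–Levin algorithm [18] finds it in time $\mathrm{poly}(m,2^r)$. $\square$

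## 4 Learning Algorithm

Our plan is to find an explicit space that nearly contains $\sqrt{P_k}$ for each component of noticeable weight, and then to maximize likelihood over this space (Section 4.1).

We add the candidates one by one. The model learned so far suggests partitions of the candidates into two groups, and for one of these partitions a given component has a small minority in each group (Section 4.4). We enclose such a minority in a moderately larger set, a *container* (Section 4.2). Then we find the required space over the container (Section 4.3).

### 4.1 Maximum Likelihood Step

We use the next lemma both for the final fit and for removing outliers. We take $0/0$ to be $0$.

**Lemma 4.1.** *Let $z$ be a random vector in $\mathbb R^L$ that we can sample, and let $\zeta\in(0;1]$. In time $\mathrm{poly}(L,1/\zeta,e^\Lambda)$, with failure probability at most $e^{-2\Lambda}$, we can find a matrix $\rho\succeq\frac{\zeta}{4L}I$ of trace $1$ such that*
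$$\mathbb E\left[\frac{zz^\top}{z^\top\rho z}\right]\preceq(1+\zeta)I.$$

*Proof.* We may assume that $\|z\|=1$, by scaling and by replacing zero with a fixed unit vector. Let $b=\zeta/(4L)$ and $t=\zeta b^2/8$.

The function $\mathbb E\ln(z^\top\rho z)$ is concave on the set of trace-one matrices $\rho\succeq bI$. In the Frobenius norm, this set has diameter at most $2$ and the stochastic gradients are bounded by $1/b$. Hence, $N$ steps of projected stochastic gradient ascent give expected error $O(1/(b\sqrt N))$ [19]. By Markov's inequality, we can find a matrix $\rho$ whose value is within $t\zeta/8$ of the optimum.

For a unit vector $u$, let $\rho'=bI+(1-\zeta/4)uu^\top$ and $X=z^\top\rho'z/z^\top\rho z\in[0;1/b]$. Comparing $\rho$ with $(1-t)\rho+t\rho'$ gives
$$t\zeta/8\ \ge\ \mathbb E\ln(1+t(X-1))\ \ge\ t(\mathbb EX-1)-t^2/b^2.$$
Thus $\mathbb EX\le1+\zeta/4$, and so $\mathbb E[\langle u,z\rangle^2/z^\top\rho z]\le\frac{1+\zeta/4}{1-\zeta/4}\le1+\zeta$. $\square$

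### 4.2 Locating the Minority

Here we list small sets of candidates that deviate from a level $q$ together. We use a score to which no resampling component contributes a noticeable negative amount, so the components cannot hide each other. Those that would make the list too long are removed by linear tests, which we read off the list itself.

**Lemma 4.2.** *There is a constant $g_0>0$ such that, given $B\subseteq C$, $q\in[0;1]$, and $g\in(0;g_0]$, we can compute in polynomial time*

- *at most $e^{205\Lambda}$ vectors in $\mathbb R^B$ of norm at most $1$, called tests, and*
- *a list of subsets of $B$ of size at most $g^{-203}\Lambda$, called containers,*

*with the following property. If $k$ is significant and $|\langle v,d_k\rangle|\le\sqrt{\Lambda/g}$ for every test $v$, then $\{i\in B:|d_{k,i}|\ge g\}$ is included in a container.*

*Proof.* Let $n=|B|$. If $n\le g^{-203}\Lambda$, then we output $B$ and no tests. Otherwise, let
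$$\kappa=\Lambda/n<g^{203},\qquad\theta=\kappa^{1/10},\qquad\Theta=\sqrt{\Lambda/g},\qquad s^*=\lceil\Lambda/\ln(1/g)\rceil.$$
For small $g_0$, we have $e^{-2\Lambda}\le g^{s^*}\le e^{-\Lambda}$, $s^*\le\Lambda$, $2^{s^*+1}\le e^\Lambda$, and $e^{-\Lambda}\le\theta<g$.

Let $F_k$ be the minority of $k$ in $B$. Let $a_k$ and $b_k$ be the values of $d_k$ on the majority and on $F_k$, with $b_k=0$ if $F_k$ is empty. We call $k$ a *target* if it satisfies the assumptions of the lemma and $|b_k|\ge g$.

First, we draw $\lceil e^{11\Lambda}\rceil$ votes $x'$ and form the *initial tests* $(x'_i-q)_{i\in B}/\sqrt n$. Under $P_k$, the sum $\sum_i(x'_i-q)d_{k,i}$ has mean $\|d_k\|^2$ and variance at most $\|d_k\|^2/4$. So, with high probability, for each $k$ with $\alpha_k\ge e^{-10\Lambda}$ there is an initial test $v$ such that
$$\sqrt n\,\langle v,d_k\rangle\ge\|d_k\|^2-\|d_k\|.\tag{2}$$

Next, for each $s\le s^*$ we build a family $\mathcal F_s$ of at most $e^{201\Lambda}$ sets of size $s$, which includes all size-$s$ subsets of $F_k$ for each target $k$. If $s\le200\Lambda/\ln(1/\kappa)$, then we take all the sets, as $\binom ns\le\kappa^{-s}(1+\kappa)^n\le e^{201\Lambda}$. For larger $s$ we have
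$$(4\theta)^{s/2}\le\kappa^{s/25}\le e^{-8\Lambda},\tag{3}$$
and we proceed as follows.

*Tests.* Let $\mathcal G$ consist of all one-element extensions of the sets in $\mathcal F_{s-1}$, so $|\mathcal G|\le e^{202\Lambda}$. Let $\deg(T)$ be the number of members of $\mathcal G$ that include $T$. For each $T$ with $|T|<s$ and $\deg(T)>0$, define a vector $u_T$ by $u_{T,i}=\deg(T\cup\{i\})^{9/10}$ for $i\notin T$, and $u_{T,i}=0$ for $i\in T$. Its *tail* is obtained by zeroing its $\Lambda$ largest entries. We add all nonzero tails, normalized, to the tests. Over all values of $s$, there are at most $e^{205\Lambda}$ tests.

*Scores.* For $S\in\mathcal G$, let
$$f_S(x)=\prod_{i\in S}\big(\theta+(x_i-q)\big)+\prod_{i\in S}\big(\theta-(x_i-q)\big),$$
and note that $|f_S|\le e^\Lambda$. Let $W_S(x)$ indicate that $|\sum_{i\in B\setminus S}v_i(x_i-q)|\le3\Theta$ for all the tests $v$ formed so far. These two functions depend on disjoint sets of candidates, so
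$$\mathrm{score}(S):=\mathbb E[W_Sf_S]=\sum_k\alpha_k\,\mathbb E_k[W_S]\,f_S(\mu_k).$$
We estimate the scores up to $e^{-5\Lambda}$, and put in $\mathcal F_s$ the sets whose estimate is at least $3e^{-5\Lambda}$.

Omitting $S$ changes $\langle v,d_k\rangle$ by at most $\sqrt s\le\Theta$. Thus, by Hoeffding's inequality, $\mathbb E_kW_S\ge\frac12$ for a target. Similarly, $\mathbb E_kW_S\le e^{-10\Lambda}$ if $|\langle v,d_k\rangle|>5\Theta$ for some current test $v$.

We call $k$ *active* if there is no such test and $\alpha_k\ge e^{-10\Lambda}$. The inactive components contribute at most $2e^{-8\Lambda}$ to each score, in absolute value. For an active one, (2) gives $\|d_k\|^2\le6\Theta\sqrt n$, so
$$a_k^2\le12\sqrt{\kappa/g}\le\theta^4.\tag{4}$$
The derivation of (4) uses only the initial tests, so it also applies to every $k$ that satisfies the assumptions of the lemma.

*The sets of the targets are kept.* Fix an active component, drop its index, and assume by symmetry that $b\ge0$. With $j=|S\cap F|$, we have
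$$f_S(\mu)=(\theta+b)^j(\theta+a)^{s-j}+(\theta-b)^j(\theta-a)^{s-j}.$$
If $j<s/2$, then $|f_S(\mu)|\le2(4\theta)^{s/2}\le2e^{-8\Lambda}$ by (3). If $j\ge s/2$, then $f_S(\mu)\ge0$. This is clear for $b\le\theta$. For $b>\theta$, we pair each of the $s-j$ majority factors with a minority one, and note that (4) gives
$$(b+\theta)(\theta+a)-(b-\theta)(\theta-a)=2(\theta^2+ab)\ge0.$$
The unpaired factors satisfy $b+\theta\geq b-\theta$, so the first product dominates the second.

For a target and $S\subseteq F$, we have $f_S(\mu)\ge(b+\theta)^s-b^s\ge\theta g^s\ge e^{-3\Lambda}$. The score of such a set is at least $\frac12e^{-4\Lambda}-4e^{-8\Lambda}\ge4e^{-5\Lambda}$, so the set is kept.

*Few sets are kept.* For an active component as above, let $p_i=\theta+|d_i|$. Then $|f_S(\mu)|\le2p^S$ and $p_i\le\min(2,\,3\theta+d_i)$.

Take a vector $u=u_T$ with tail $\tilde u$, and let $U=\|u\|_{10/9}$. By Hölder's inequality, $\|u-\tilde u\|_1\le\Lambda^{1/10}U$ and $\theta\|\tilde u\|_1\le\Lambda^{1/10}U$. The entries of $\tilde u$ are at most $\Lambda^{-9/10}U$, so $\|\tilde u\|\le\Lambda^{-2/5}U$. Hence
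$$\langle u,p\rangle\le2\|u-\tilde u\|_1+3\theta\|\tilde u\|_1+5\Theta\|\tilde u\|\le g^{-1}\Lambda^{1/10}U.$$
In other words,
$$\sum_{i\notin T}p_i\deg(T\cup\{i\})^{9/10}\le g^{-1}\Lambda^{1/10}\,(s-|T|)^{9/10}\deg(T)^{9/10}.$$
Applying this $s$ times, starting from $T=\emptyset$, gives $s!\sum_{S\in\mathcal G}p^S\le g^{-s}\Lambda^{s/10}(s!\,|\mathcal G|)^{9/10}$. As $\Lambda^s/s!\le e^\Lambda$, we get
$$\sum_{S\in\mathcal G}p^S\le e^{3\Lambda}|\mathcal G|^{9/10}.$$
Each kept set receives score at least $e^{-5\Lambda}$ from the active components. So $|\mathcal F_s|\le2e^{8\Lambda}|\mathcal G|^{9/10}\le e^{201\Lambda}$.

*Containers.* Now let $\deg$ refer to $\mathcal F=\mathcal F_{s^*}$, and let $\lambda=g^{-202}$, so that $\lambda^{s^*}>|\mathcal F|$. We output the members of all the families $\mathcal F_s$ and, for each $T$ with $\deg(T)>0$, the set
$$Z_T=T\cup\{i\notin T:\deg(T\cup\{i\})\ge\deg(T)/\lambda\}.$$
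Its size is at most $s^*(1+\lambda)\le g^{-203}\Lambda$.

By (4), the set from the lemma is either empty or equal to $F_k$ for a target $k$. If $|F_k|\le s^*$, then we output $F_k$ itself. Otherwise, choose a largest $T\subseteq F_k$ such that $|T|\le s^*$ and $\deg(T)\le|\mathcal F|\lambda^{-|T|}$; the empty set qualifies. Since $\deg(T)\ge1$, we have $|T|<s^*$. Maximality of $T$ then gives $F_k\subseteq Z_T$. $\square$

By applying the lemma on all scales, we obtain a filter that removes the components with many large deviations.

**Corollary 4.3.** *Given $B$ and $q$, we can construct in polynomial time a polynomial-time computable function $W:\{0,1\}^B\to\{0,1\}$ such that:*

1. *if $\|d_k\|^2\le\Lambda$, then $\mathbb E_kW\ge\frac34$;*
2. *if $\alpha_k\mathbb E_kW\ge e^{-\Lambda}$, then $\sum_{i\in B}|d_{k,i}|^{204}=O(\Lambda)$.*

*Proof.* We apply Lemma 4.2 for $g=g_02^{-j}$, where $0\le j\le2\Lambda$. Let $W$ indicate that $|\sum_iv_i(x_i-q)|\le\frac12\sqrt{\Lambda/g}$ for each such $g$ and each of its tests $v$. For small $g_0$, the first item follows from Hoeffding's inequality and a union bound.

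In the second item, $k$ satisfies the assumptions of the lemma for each $g$, as otherwise $\mathbb E_kW\le2e^{-\Lambda/(2g)}<e^{-\Lambda}$. So the entries with $|d_{k,i}|\in[g;2g)$ contribute at most $2^{204}g\Lambda$ to the sum. Those of absolute value at least $g_0$ contribute at most $g_0^{-203}\Lambda$, and those below the last scale contribute at most $1$. $\square$

### 4.3 Learning Within a Container

Let $\xi=e^{-c_1\Lambda}$, where $c_1\ge5$ is a constant fixed below. We say that component $k$ *has pattern* $(q,q',F)$ on a set $Z$ if:

- $F\subseteq Z$, $|F|\le|Z|/2$, and $h(q,q')^2|F|\le\Lambda$;
- on $Z\setminus F$, the vector $\mu_k$ is constant and within $\xi$ of $q$;
- on $F$, it is constant and within $\xi$ of $q'$.

For $A\subseteq Z$ we then write $\Psi_A=\bigotimes_{i\in A\cap F}\psi_{q'}\otimes\bigotimes_{i\in A\setminus F}\psi_q$.

**Lemma 4.4.** *There are constants $c_1$ and $\gamma_0\in(0;g_0]$ with the following property. Given $q,q'$ with $\gamma=|q-q'|\in[e^{-4\Lambda};\gamma_0]$ and a set $Z$ with $|Z|\le\gamma^{-406}\Lambda$, we can compute in polynomial time an explicit space that is within distance $e^{-\Lambda}$ of $\Psi_Z$, for each significant component with a pattern $(q,q',F)$ on $Z$.*

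Intuitively, two independent votes from the same component would give us a positive semidefinite matrix of rank $K$, whose range is the space that we seek. Instead, we split one vote into two weakly correlated ones. The correlations are nonnegative for the components that stay close to $q$, and we suppress the other ones using the fact that they have only two parameters.

*Proof.* By exchanging approvals and disapprovals if needed, we assume that $q\le\frac12$. Let $\sigma=\max(q,q')\le0.6$ and $h=h(q,q')$. Fix a component as in the statement and denote its index by $*$. We put
$$\tau=\xi^{-4},\quad g=\gamma^{1/1000},\quad\ell=\lceil c_2\Lambda/\ln(1/g)\rceil,\quad\delta=e^{-c_3\Lambda},\quad\Lambda'=c_4\Lambda.$$
The integers $c_1,\dots,c_4$ are chosen in this order, each large enough given the previous ones, and $\gamma_0$ is chosen last. We have $e^{-(c_2+1)\Lambda}\le g^\ell\le e^{-c_2\Lambda}$ and $\ell\le\Lambda$. The number of subsets of $Z$ of size at most $2\ell$ is at most $\gamma^{-812\ell}(1+\gamma^{406})^{|Z|}=e^{O(c_2\Lambda)}$.

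We output the sum of two spaces. Write $\psi_{q'}=\sqrt{1-h^2}\,\psi_q+h\psi^\perp$, where $\psi^\perp$ is a unit vector orthogonal to $\psi_q$. The first space is spanned by the products of $\psi_q$ and $\psi^\perp$ with at most $\ell$ factors $\psi^\perp$. The squared distance of $\Psi_Z$ from it is the probability that a binomial variable with parameters $|F|$ and $h^2$ exceeds $\ell$. If $h^2|F|\le g^{1/4}\Lambda$, then this is at most $(eg^{1/4}\Lambda/\ell)^\ell\le g^{\ell/5}\le e^{-2\Lambda}$. So, when analyzing the second space, we assume that
$$h^2|F|>g^{1/4}\Lambda,\qquad\text{and thus}\qquad|F|\ge g^{1/4}\Lambda/\gamma\ge100\Lambda.\tag{5}$$

*Step 1: Splitting a vote.* Let $q_-=\max(0,q-g)$ and $q_+=q+g$. Given a vote $x$, independently for each $i\in Z$ we draw bits $y_i,y_i'$ such that
$$\mathbb E[y_i\mid x]=\mathbb E[y'_i\mid x]=\frac{x_i+\sigma}4,\qquad\mathbb E[y_iy'_i\mid x]=\frac{(x_i+\sigma)^2+(x_i-q_-)(q_+-x_i)}{16}.$$
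The last numerator equals $\sigma^2-q_-q_++(2\sigma+q_-+q_+)x_i$, so it is affine in $x_i$. For $x_i\in\{0,1\}$ it lies between $0$ and $(x_i+\sigma)^2$, so such bits exist.

Under component $k$, the pairs $(y_i,y_i')$ are independent. Both bits have mean $(\mu_{k,i}+\sigma)/4\le0.4$, and their covariance is $(\mu_{k,i}-q_-)(q_+-\mu_{k,i})/16$. Since $|\mu_{k,i}-q_-|\le\mu_{k,i}+\sigma$, their correlation $r_{k,i}$ satisfies
$$|r_{k,i}|\le(g+|d_{k,i}|)/2\le0.6.\tag{6}$$
We call $k$ *tame* if $|d_{k,i}|\le g$ for all $i\in Z$. Then all its correlations are nonnegative. Component $*$ is tame.

For a scalar or vector function $\Phi$ of $y$, let $\widehat\Phi_k(R)$ be its coefficients in the orthonormal basis of products, over $i\in R$, of the bits $y_i$ standardized under component $k$. Then
$$\mathbb E_k[\Phi(y)\Phi(y')^\top]=\sum_Rr_k^R\,\widehat\Phi_k(R)\widehat\Phi_k(R)^\top.\tag{7}$$
For tame $k$, this matrix dominates $\mathbb E_k[\Phi]\,\mathbb E_k[\Phi]^\top$.

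*Step 2: Filtering.* We assign each member of $Z$ uniformly at random to one of the sets $Z_1,Z_2,Z_3$. Consider the $2K+2$ vectors $\mu_k$, $(|d_{k,i}|^{204})_i$, $\mathbf 1_F$, and $\mathbf 1_{Z\setminus F}$. By the Chernoff bound, we may assume that whenever one of them sums to at least $100\Lambda$ over $Z$, each part receives at least a sixth of the sum.

We apply Corollary 4.3 to $Z_3$, with $\Lambda'$ in place of $\Lambda$. Let $W$ be the resulting function times the indicator of $\sum_{i\in Z_3}x_i\le8\sigma|Z_3|$, and let $\omega_k=\alpha_k\mathbb E_kW$. We have $\|d_*\|^2\le3\Lambda\leq\Lambda'$ and $\mu_{*,i}\le2\sigma$. So the corollary and Markov's inequality give $\omega_*\ge e^{-\Lambda}/2$.

We call $k$ *present* if $\omega_k\ge e^{-\Lambda'}$. For such $k$, the Chernoff bound gives $\sum_{i\in Z_3}\mu_{k,i}\le16\sigma|Z|+8\Lambda'$. Using also the corollary and the balance of the partition, we get
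$$\sum_{i\in Z}|d_{k,i}|^{204}=O(\Lambda'),\qquad\sum_{i\in Z}\mu_{k,i}=O(\sigma|Z|+\Lambda'),\tag{8}$$
with constants independent of $c_1,\dots,c_4$. We defer the proof of the following claim. The algorithm does not need to know the polynomial that it provides.

**Claim 4.5.** *There is a polynomial $f(x)=\sum_Sf_Sx^S$, over sets $S\subseteq Z_2$ with $|S|\le2\ell$, such that $\sum_S|f_S|\le e^{O(c_2\Lambda)}$ and:*

1. *$f(\mu_*)\ge1$, and $f(\mu_k)\ge0$ for each tame $k$;*
2. *$|f(\mu_k)|\le g^{\ell/4}$ for each $k$ that is present and not tame.*

*Step 3: Finding a subspace.* Rename the members of $Z_1$ to $1,\dots,n$, keeping their order. Let $Q$ be the distribution of independent bits with mean $\nu=(q+\sigma)/4$, and let $\chi(y_i)=(y_i-\nu)/\sqrt{\nu(1-\nu)}$. We build spaces $V_j\subseteq L^2(Q)$ of functions of $y_1,\dots,y_j$, with $\dim V_j\le e^{\Lambda'/2}$. The space $V_0$ consists of the constants.

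Given $V_{j-1}$, let $U_j=V_{j-1}\otimes\mathrm{span}(1,\chi(y_j))$, and let $z(y)\in\mathbb R^L$ list an orthonormal basis of $U_j$. We apply Lemma 4.1, with $\zeta=1$, to $z(y)$, where $y$ comes from a vote drawn from $P$. Let $\bar z=z\cdot\mathbf 1[z^\top\rho z\le\tau]$. Then
$$\mathbb E[\bar z\bar z^\top]\preceq2\tau I,\qquad\|\bar z\|^2\le4L\tau,\qquad Q(\bar z\ne z)\le1/\tau,\tag{9}$$
where the last bound holds because $\mathbb E_Q[z^\top\rho z]=\operatorname{tr}\rho=1$.

Let $\Gamma_k=\mathbb E_k[\bar z(y)\bar z(y')^\top]$. For each $S\subseteq Z_2$ with $|S|\le2\ell$, we compute a symmetric estimate, accurate to $\delta$ in norm, of
$$G_S=\mathbb E\big[W(x)\,x^S\,\bar z(y)\bar z(y')^\top\big]=\sum_k\omega_k\,\mu_k^S\,\Gamma_k.$$
We let $V_j\subseteq U_j$ be spanned by those eigenvectors of these estimates whose eigenvalues exceed $3\delta$ in absolute value.

Let us bound $\dim V_j$. By (9), the components that are not present contribute at most $4KL\tau e^{-\Lambda'}\le\delta$ to $G_S$ in norm. We expand the other ones using (7). By (9) and Parseval's identity, the terms with $|r_k^R|\le\delta/(2\tau)$ jointly have norm at most $\delta$. Every remaining term has rank at most one, so the number of these terms bounds the number of eigenvectors that we select for $S$.

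For a present $k$, (6), (8), and the bound on $|Z|$ give $\sum_i|r_{k,i}|^{406000}=O(\Lambda')$. As $|r_{k,i}|\le0.6$, there is a constant $p$, independent of $c_4$, such that $\sum_i|r_{k,i}|^p\le\Lambda'/4$. So the number of remaining terms of $k$ is at most $(2\tau/\delta)^p\prod_i(1+|r_{k,i}|^p)\le(2\tau/\delta)^pe^{\Lambda'/4}$. For large $c_4$, we conclude that
$$\dim V_j\le e^{O(c_2\Lambda)}\,K\,(2\tau/\delta)^p\,e^{\Lambda'/4}\le e^{\Lambda'/2}.$$
Each basis is a linear image of the previous one tensored with $(1,\chi)$, so $V_n$ is explicit.

Next, we bound the error. Below, the constants hidden in $e^{O(\Lambda)}$ do not depend on $c_1,\dots,c_4$. Let $u\in\mathbb R^L$ represent a unit vector of $U_j$ orthogonal to $V_j$. Then $|u^\top G_Su|\le4\delta$ for all $S$, so
$$\Big|\sum_{k\text{ present}}\omega_k\,f(\mu_k)\,u^\top\Gamma_ku\Big|\le5\delta\sum_S|f_S|.$$
By Claim 4.5 and (7), the terms of tame components are nonnegative, and that of $*$ is at least $\omega_*(\mathbb E_*\langle u,\bar z\rangle)^2$. By Claim 4.5 and (9), the other terms sum to at most $2\tau g^{\ell/4}$ in absolute value. For large $c_2$ and $c_3$, we obtain
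$$\omega_*\big(\mathbb E_*\langle u,\bar z\rangle\big)^2\le2\tau g^{\ell/4}+5\delta\sum_S|f_S|\le\xi^2.\tag{10}$$

Under component $*$, the density of $(y_1,\dots,y_j)$ with respect to $Q$ is
$$\Pi_j=\prod_{i\le j}(1+t_i\chi(y_i)),\qquad t_i=\frac{d_{*,i}}{4\sqrt{\nu(1-\nu)}}.$$
By (1), $\sum_it_i^2=O(\Lambda)$. Further, $|t_i\chi|\le2$, so $\mathbb E_Q\Pi_j^4\le\prod_i(1+18t_i^2)=e^{O(\Lambda)}$. Hölder's inequality and (9) give
$$|\mathbb E_*\langle u,z-\bar z\rangle|\le(\mathbb E_Q\Pi_j^4)^{1/4}\tau^{-1/4}\leq\xi e^{O(\Lambda)}.$$
Together with (10), this shows that the projection of $\Pi_j$ onto the orthogonal complement of $V_j$ in $U_j$ has norm at most $\xi e^{O(\Lambda)}$. Hence
$$\mathrm{dist}(\Pi_j,V_j)\le\sqrt{1+t_j^2}\cdot\mathrm{dist}(\Pi_{j-1},V_{j-1})+\xi e^{O(\Lambda)},$$
and so $\mathrm{dist}(\Pi_n,V_n)\le\xi e^{O(\Lambda)}$.

*Step 4: Returning to votes.* Let $t=(q'-q)/(4\sqrt{\nu(1-\nu)})$ and $\Pi=\prod_{i\in F\cap Z_1}(1+t\chi(y_i))$. Replacing the factors of $\Pi_n$ one at a time, we see that $\Pi$ is also within $\xi e^{O(\Lambda)}$ of $V_n$.

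Let $\lambda=h/(t\sqrt{1-h^2})$. Since $t^2\ge\gamma^2/(8\sigma)$, (1) gives $|\lambda|\le5$. Define a linear map $J$ on $\mathrm{span}(1,\chi)^{\otimes25}$ as follows. It sends $1^{\otimes25}$ to $\psi_q$, each of the $25$ basis tensors with a single factor $\chi$ to $\frac\lambda{25}\psi^\perp$, and the other basis tensors to $0$. Then $\|J\|\le1$ and
$$J\big((1+t\chi)^{\otimes25}\big)=\psi_q+\lambda t\psi^\perp=\psi_{q'}/\sqrt{1-h^2}.$$
So, applying $J$ at every candidate maps $\Pi^{\otimes25}$ to $\Psi_{Z_1}$ times a scalar that is at least $1$. It also maps $V_n^{\otimes25}$ to an explicit space. As $\|\Pi\|=e^{O(\Lambda)}$, this space is within $\xi e^{O(\Lambda)}$ of $\Psi_{Z_1}$. We fix $c_1$ so that this distance is at most $e^{-\Lambda}/3$.

We repeat the construction with the roles of the three parts rotated. The tensor product of the three results is our second space, and it is within $e^{-\Lambda}$ of $\Psi_Z$.

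*Proof of Claim 4.5.* Let $n_0=\lfloor|F|/(6\ell)\rfloor\ge|F|/(12\ell)$. In $Z_2$ we choose $\ell n_0$ disjoint pairs $\pi=(i,i')$ with $i\in F$ and $i'\notin F$, and divide them into $\ell$ bundles of size $n_0$. Let $\Delta_\pi(y)=y_i-y_{i'}$.

Call $k$ *wild* if it is present and not tame, and let $H_k=\{i\in Z:|d_{k,i}|>g\}$. For wild $k$, (8) and (5) give $|H_k|=O(g^{-204}\Lambda')\le\gamma^{2/3}|F|$. Since $\mu_k$ takes only two values and $H_k$ is nonempty, $\mu_k$ is equal to a constant $\bar\mu_k$ on $Z\setminus H_k$. We say that $k$ *touches* a pair if the pair intersects $H_k$. Untouched pairs have $\mathbb E_k\Delta_\pi=0$.

A *selection* consists of one pair from each bundle. It is *good* if each wild component touches at most $\beta\ell$ of its pairs, where $\beta=10^{-5}$. In a random selection, a wild $k$ touches at most $|H_k|/n_0\le12\gamma^{2/3}\ell$ pairs in expectation. By the Chernoff bound, the fraction of selections that are not good is at most
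$$K(12e\gamma^{2/3}/\beta)^{\beta\ell}\le K\gamma^{\beta\ell/2}=Kg^{\ell/200}\le\tfrac12.$$
We define
$$\Phi(y)=\sum_{\text{good }X}\ \prod_{\pi\in X}\Delta_\pi(y),\qquad f(x)=4\Big(\frac8{n_0\gamma}\Big)^{2\ell}\,\mathbb E[\Phi(y)\Phi(y')\mid x].$$
The product $\Phi(y)\Phi(y')$ is a signed sum of at most $(2n_0)^{2\ell}$ monomials. The conditional expectation of each of them is a product of at most $2\ell$ affine functions of distinct variables, each with nonnegative coefficients that sum to at most $1$. So $f$ is multilinear, has degree at most $2\ell$, and satisfies $\sum_S|f_S|\le4(16/\gamma)^{2\ell}=e^{O(c_2\Lambda)}$.

As $f(\mu_k)=\mathbb E_kf$, (7) shows that $f(\mu_k)\ge0$ for tame $k$. All the pairs have the same mean $\mathbb E_*\Delta_\pi$, of absolute value at least $\gamma/8$. Thus $|\mathbb E_*\Phi|\ge\frac12(n_0\gamma/8)^\ell$, and (7) gives $f(\mu_*)\ge1$.

Finally, let $k$ be wild. For an untouched pair, $b_k=\mathbb E_k[\Delta_\pi(y)\Delta_\pi(y')]$ is twice the covariance from Step 1, so $0\le b_k\le g(\bar\mu_k+\sigma)/4$. By (8), (5), and $\gamma\le\sigma$, we have
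$$\bar\mu_k=O(\sigma+\Lambda'/|F|)=O(c_4\sigma g^{-1/4}).$$
By (1) and (5), $n_0\gamma^2\ge|F|h^2\sigma/(36\Lambda)\ge g^{1/4}\sigma/36$. Consequently,
$$64b_k/(n_0\gamma^2)=O(c_4g^{1/2})\le g^{2/5}.$$

We expand $\mathbb E_k[\Phi(y)\Phi(y')]$ as a sum over two good selections. Each term factors over the bundles. A factor is zero unless both selected pairs are touched, or they are the same untouched pair. In the former case it is at most $1$ in absolute value, and in the latter it is $b_k$. Summing over the set $I$ of bundles of the former kind, we get
$$|f(\mu_k)|\le4\Big(\frac8{n_0\gamma}\Big)^{2\ell}\sum_{|I|\le\beta\ell}n_0^{2|I|}(n_0b_k)^{\ell-|I|}\le4\cdot2^\ell\Big(\frac8\gamma\Big)^{2\beta\ell}g^{\frac25(1-\beta)\ell}\le g^{\ell/4},$$
where the last step uses $\gamma^{-2\beta}=g^{-1/50}$. This proves the claim and the lemma. $\square$

### 4.4 Learning the Mixture

Together, the two preceding sections deal with every set of candidates in which a component has a small minority.

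**Proposition 4.6.** *Given $B\subseteq C$, we can compute in polynomial time an explicit space with the following property. If $k$ is significant and its minority $F$ in $B$ satisfies $h_k^2|F|\le\Lambda/4$, then $\bigotimes_{i\in B}\psi_{\mu_{k,i}}$ is within $2e^{-\Lambda}$ of this space.*

*Proof.* We try all pairs $q,q'\in[0;1]$ of multiples of $\xi$ and output the sum of the resulting spaces. For one of these pairs, $k$ has pattern $(q,q',F)$ on $B$, because rounding increases $h_k$ by at most $2\sqrt\xi$. The vector from the statement is within $m\sqrt{2\xi}\le e^{-\Lambda}$ of $\Psi_B$, so it suffices to approximate the latter. Let $\gamma=|q-q'|$.

If $\gamma<e^{-4\Lambda}$, then $\Psi_B$ is within $\sqrt{m\gamma}\le e^{-\Lambda}$ of the span of $\psi_q^{\otimes B}$.

Otherwise, we apply Lemma 4.2 with $g=\min(\gamma/2,g_0)$. By (1), $\|d_k\|^2\le3\Lambda$, so $k$ satisfies its assumptions and $F$ lies in a container. For each container $Z$, we take the tensor product of $\psi_q^{\otimes(B\setminus Z)}$ with the following space over $Z$:

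- If $\gamma>\gamma_0$, then $|Z|=O(\Lambda)$ and we use all the functions on $\{0,1\}^Z$.
- If $\gamma\le\gamma_0$, then $|Z|\le\gamma^{-406}\Lambda$ and we use the sum of the spaces that Lemma 4.4 gives for $(q,q')$ and for $(q',q)$.

In the second case, if $F\subseteq Z$ then $k$ has pattern $(q,q',F)$ or $(q',q,Z\setminus F)$ on $Z$. So in both cases $\Psi_B$ is within $e^{-\Lambda}$ of our space. $\square$

*Proof of Theorem 3.1.* Let $\zeta=\varepsilon^2/5$, $w=\zeta/K$, and $\Lambda=\lceil c\ln(2Km/\varepsilon)\rceil$ for a large constant $c$. We call $k$ *large* if $\alpha_k\ge w$. Large components are significant.

For $j=1,\dots,m$, we compute a distribution $\widehat P_j$ over the votes on $[j]$, whose marginals we can compute. In statements about $\widehat P_j$, we restrict $P$ and $P_k$ to $[j]$. We maintain the following invariant, which is trivial for $j=0$:
$$P_k\big(\{x:P_k(x)\le(8/w)\widehat P_j(x)\}\big)\ge\tfrac12\qquad\text{for each large }k.\tag{11}$$

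*Finding partitions.* For a vote $x$ on $[j-1]$, let $\hat p_i$ be the probability under $\widehat P_{j-1}$ that $i$ is approved, given $x_1,\dots,x_{i-1}$ (arbitrary if this prefix has probability zero). Given the prefix, the $i$-th factor of $\sqrt{\widehat P_{j-1}(x)/P_k(x)}$ has expectation $\langle\psi_{\mu_{k,i}},\psi_{\hat p_i}\rangle\le\exp(-h(\mu_{k,i},\hat p_i)^2/2)$ under $P_k$. Therefore
$$\mathbb E_k\left[\sqrt{\widehat P_{j-1}(x)/P_k(x)}\cdot\exp\Big(\tfrac12\sum_{i<j}h(\mu_{k,i},\hat p_i)^2\Big)\right]\le1.$$
Let $k$ be large. By Markov's inequality and (11), with probability at least $\frac14$ a vote from $P_k$ satisfies
$$\sum_{i<j}h(\mu_{k,i},\hat p_i)^2\le\ln(128/w).$$
We draw $\lceil4\Lambda/w\rceil$ votes from $P$. With probability at least $1-e^{-\Lambda}$, they include such a vote.

For each drawn vote, we list all the partitions of $[j-1]$ into two groups obtained by comparing $\hat p_i$ with a threshold, and we add $j$ to one of the groups. Consider the vote above and the threshold that bisects the angle between the two probabilities of $k$. Each candidate on the wrong side has $h(\mu_{k,i},\hat p_i)\ge h_k/2$. So, in both groups the minority $F$ of $k$ satisfies
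$$h_k^2|F|\le4\ln(128/w)+1\le\Lambda/4.$$

*Fitting.* For each listed partition, we apply Proposition 4.6 to both groups and take the tensor product of the results. Let $z(x)$ list an orthonormal basis of the sum of these spaces. For each large $k$, the vector $\sqrt{P_k}$ is within $4e^{-\Lambda}$ of this sum. So there is a unit vector $u_k$ such that the distribution $\widetilde P_k(x)=\langle u_k,z(x)\rangle^2$ satisfies $\|\widetilde P_k-P_k\|_1\le16e^{-\Lambda}\le\zeta$.

We apply Lemma 4.1 to $z(x)$, where $x\sim P$, and let $\widehat P_j(x)=z(x)^\top\rho z(x)$. This is a distribution because $\operatorname{tr}\rho=1$, and we can compute its marginals because the space is explicit. Each $\widetilde P_k$ vanishes wherever $\widehat P_j$ does, and
$$\sum_x\frac{P(x)\widetilde P_k(x)}{\widehat P_j(x)}\le1+\zeta.\tag{12}$$
Let $X$ be the set of votes with $P_k(x)>(8/w)\widehat P_j(x)$. On $X$ we have $P>8\widehat P_j$, so (12) gives $\widetilde P_k(X)\le\frac14$. Thus $P_k(X)\le\frac14+\zeta\le\frac12$, which is (11).

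*Accuracy.* We output $\widehat P=\widehat P_m$. Let $M=\min(P,\sum_{k\text{ large}}\alpha_k\widetilde P_k)$, pointwise. Its total mass is at least $1-2\zeta$, and (12) gives $\sum_xM(x)^2/\widehat P(x)\le1+\zeta$. By the Cauchy–Schwarz inequality,
$$\|M-\widehat P\|_1^2\le\sum_x\frac{(M(x)-\widehat P(x))^2}{\widehat P(x)}\le(1+\zeta)-2(1-2\zeta)+1=\varepsilon^2.$$
Hence $\frac12\|P-\widehat P\|_1\le\frac12(\varepsilon+2\zeta)\le\varepsilon$.

A round uses the previous model only to form $O(m\Lambda/w)$ partitions, so the sizes of our spaces do not grow from round to round. The running time is $e^{O(\Lambda)}=\mathrm{poly}(K,m,1/\varepsilon)$. We need $O(1)$ guarantees per round and large component, so the failure probability is $O(Kme^{-\Lambda})\le\varepsilon$. $\square$

If the components keep a constant share of their central votes, then the output can be made easier to interpret.

**Corollary 4.7.** *Fix $\phi_0<1$ and suppose that every component has resampling probability at most $\phi_0$. Then, in time $\mathrm{poly}(K,m,1/\varepsilon)$ and with probability at least $1-\varepsilon$, we can compute a list that includes the central vote of each component of weight at least $\varepsilon^2/(5K)$, and a mixture of polynomially many resampling models within total variation distance $\varepsilon$ of $P$.*

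*Proof.* The two probabilities of each component differ by at least $1-\phi_0$, so in the last round the relevant containers have size $O(\Lambda)$. For the right partition, a central vote intersects each group in the minority or in its complement. Thus we obtain the list by enumerating the subsets of these containers.

We equip the listed votes with all pairs of probabilities that are multiples of $\xi$. This gives resampling models $R_1,\dots,R_L$, and each large component is within $\ell_1$ distance $\zeta$ of one of them, which we take as $\widetilde P_k$. We run the proof of Lemma 4.1 for $z(x)=(\sqrt{R_a(x)})_{a\in[L]}$, using only diagonal matrices $\rho$ and standard basis vectors $u$. It yields a mixture $\widehat P=\sum_a\rho_{aa}R_a$ that satisfies (12). The accuracy bound follows as before. $\square$

## 5 Summary

We have shown that mixtures of resampling models can be learned in time polynomial in the number of components, without any assumptions on their parameters. Granting each component one favorite candidate makes the problem at least as hard as learning sparse noisy parities.

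The degree of our polynomial is very large, so the algorithm classifies the problem and does not replace practical heuristics. We leave open whether the output can always be a mixture of resampling models, and how well one can do when the votes only approximately follow such a mixture.
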